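# How fast must a diffusion mix for its particle filter to have bounded variance?

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the variance $\Gamma_Nf$ in the central limit theorem for the particle filter when the number $N$ of observations grows. The state is a uniformly elliptic diffusion in $\mathbb R^d$ with bounded Lipschitz coefficients and compactly supported initial law, strongly mixing at rate $t^{-\alpha}$. The data are generated by the model, through sensors which may change with time and have bounded local resolution. For bounded $f$, the sequence $\Gamma_Nf$ is tight if $\alpha>d+1$, and for a reversible state if $\alpha>1+d/2$. When $d\ge2$, neither threshold can be lowered. Below the threshold we find the worst-case growth exponent of the variance, and we give examples in which the error of the filter is not of order $n^{-1/2}$ uniformly in time.

**Keywords:** Filtering, particle systems, asymptotic variance, polynomial mixing, diffusion processes

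**A.M.S. Classification:** 60G35, 65C35, 60J60

## 1 Introduction

In Case A of Del Moral and Jacod [5], an $\mathbb R^d$-valued state process

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad \mathcal L(X_0)=\mu,\tag{1.1}$$

is observed with noise at times $1,\dots,N$. The filter $\pi_Nf=E(f(X_N)|Y_1,\dots,Y_N)$ is approximated by a system of $n$ particles, with output $\Psi^n_Nf$. They prove that $\sqrt n(\Psi^n_Nf-\pi_Nf)$ is asymptotically Gaussian, with an explicit variance $\Gamma_Nf$. Their main motivation is the dependence of the error on $N$, and they leave for later work the behaviour as $N\to\infty$ when $X$ is ergodic.

Several sufficient conditions for boundedness or tightness of $\Gamma_Nf$ are now known. The linear Gaussian case is in [6]. Kernels satisfying global Doeblin-type conditions are treated in [4], [3] and [9]. On non-compact spaces, Whiteley [15] uses a multiplicative drift condition, typically with a constraint on the data. Douc, Moulines and Olsson [8] use stationary data and a likelihood which becomes relatively small outside a local Doeblin set. For estimates with finitely many particles, see van Handel [14], whose non-compact examples are geometrically ergodic, and the Lyapunov approach of [17]. To our knowledge, it is not known how much ergodicity is really needed.

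We determine this, for elliptic diffusions with bounded Lipschitz coefficients and compactly supported $\mu$. Suppose that $X$ is strongly mixing at rate $t^{-\alpha}$, that the data come from the model, and that $f$ is bounded. The sensors may depend on time. Their densities are bounded and obey a bound on local resolution, which is Hypothesis (O) below. Set

$$\kappa=d+1\ \text{ in general},\qquad \kappa=1+d/2\ \text{ for reversible }X.\tag{1.2}$$

**(i)** If $\alpha>\kappa$, then $E\sqrt{\Gamma_Nf}$ is bounded, uniformly in $N$ and in the sensors. If $\alpha\le\kappa$, it is at most $N^{(\kappa-\alpha)/2}$, up to constants and logarithms.

**(ii)** If $d\ge2$ and $\delta>0$, there is a model in the class for which $\Gamma_Nf\ge N^{\kappa-\alpha-\delta}$ with probability tending to 1.

**(iii)** In this model, for every large $n$ there is a time at which the error with $n$ particles is at least $n^{-\alpha/(\alpha+\kappa)-\delta}$, with probability at least $1/3$. Note that $\alpha/(\alpha+\kappa)<1/2$ exactly when $\alpha<\kappa$.

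Without observations, $\alpha>1$ is enough for a bounded variance. Thus conditioning can cost $d$ further powers of $t$, or $d/2$ in the reversible case. Statement (i) needs no positivity, stationarity or decay at infinity of the likelihoods. Unlike [8] and [15], it does not cover misspecified data or unbounded drifts.

The sensor in (ii) and (iii) depends on time. We also prove (ii) with a time-independent sensor, which is then chosen according to $N$. We do not settle boundedness at $\alpha=\kappa$, sharpness for $d=1$, or sharpness for one time-independent sensor used for all $N$.

The exponent has a simple origin. A set of invariant mass $t^{-\alpha}$ can contain nearly $t^{\kappa-1}$ traps, each of which holds the process for a time close to $t$. One false alarm pointing at a trap multiplies its weight by nearly the number of traps. This amplifies all the resampling errors made in that trap during the last $t$ steps. The main work is to build the traps without slowing down the mixing.

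Section 2 gives the hypotheses, and Section 3 proves (i). The state processes of the examples are constructed in Section 4. Statements (ii) and (iii) are proved in Sections 5 and 6.

## 2 The Monte-Carlo procedure and its variance

**1)** We write $(Q_t)$ for the semigroup of $X$, $Q=Q_1$, and $B_R=\{|x|\le R\}$. The positive constants $c,C$ may change from line to line.

**Hypothesis (S):** The functions $a,b$ are bounded and Lipschitz, $bb^*$ is uniformly non-degenerate, and $\mu$ has compact support.

Under (S), $Q$ has a density $q$, and by [1]

$$ce^{-C|x-x'|^2}\le q(x,x')\le Ce^{-c|x-x'|^2}.\tag{2.1}$$

**Hypothesis (M$_\alpha$):** Here $\alpha>0$. There is an invariant probability $\nu$, and for all integers $t\ge1$

$$\mathrm{mix}(t):=\sup_{B,B'}|P_\nu(X_0\in B,X_t\in B')-\nu(B)\nu(B')|\le Ct^{-\alpha}.$$

By the Markov property, $\mathrm{mix}(t)$ also bounds the covariance under $P_\nu$ of two $[0,1]$-valued functionals of the path which are separated by a time $t$.

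**Hypothesis (O):** Given $X$, the $Y_k$ are independent, with bounded Borel densities $g_k(X_k,\cdot)$. There is a constant $K$ with the following property. For each $k$ and each unit cube $\Lambda$ of the integer grid, there is a Borel function $\bar g_{k,\Lambda}$ such that

$$g_k(x,y)\le\bar g_{k,\Lambda}(y)\quad(x\in\Lambda),\qquad\int\bar g_{k,\Lambda}(y)dy\le K.$$

For example, (O) holds for $Y_k=h_k(X_k)+\varepsilon_k$ with standard Gaussian noise, if the $h_k$ are uniformly Lipschitz or uniformly bounded.

**2)** The procedure is that of Subcase A-1 in [5]. Start with $\Psi_0^n=\mu$. At step $k$, draw $X_k^1,\dots,X_k^n$ independently from $\Psi^n_{k-1}Q$. Then $\Psi_k^n$ is the probability with masses proportional to $g_k(X^i_k,Y_k)$ at these points.

Fix $N$, let $\mathcal Y=\sigma(Y_1,\dots,Y_N)$, and set

$$H_kf(x)=\int q(x,x')g_k(x',Y_k)f(x')dx',\qquad H_{s,N}=H_{s+1}\cdots H_N,\qquad\eta_s=\pi_{s-1}Q.$$

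For fixed data and bounded $f$, Corollary 5.2 of [5] states that $\sqrt n(\Psi_N^nf-\pi_Nf)$ converges in law to a centered Gaussian variable with variance

$$\Gamma_Nf=\sum_{s=1}^Nv_s,\qquad v_s=\frac{\eta_s\big[(g_s(\cdot,Y_s)H_{s,N}(f-\pi_Nf))^2\big]}{\big(\eta_s[g_s(\cdot,Y_s)H_{s,N}1]\big)^2}.\tag{2.2}$$

The sensor enters that result only through the functions $g_k(\cdot,Y_k)$, so its dependence on $k$ changes nothing. The variance given in [5] for the Euler version of the procedure is the same.

We regard $\Gamma_Nf$ as a random variable, through $Y$. Put

$$G_s(x)=\frac{g_s(x,Y_s)H_{s,N}1(x)}{\eta_s[g_s(\cdot,Y_s)H_{s,N}1]},\qquad\Delta_s(x)=\frac{H_{s,N}f(x)}{H_{s,N}1(x)}-\pi_Nf.$$

By Bayes' formula, $G_s\eta_s$ is the law of $X_s$ given $\mathcal Y$. Hence

$$v_s=E\big(G_s(X_s)\Delta_s(X_s)^2\,|\,\mathcal Y\big).\tag{2.3}$$

Moreover $\Delta_s(X_s)=E(f(X_N)|X_0,\dots,X_s,\mathcal Y)-\pi_Nf$. Therefore

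$$D_s:=E(\Delta_s(X_s)^2|\mathcal Y)\quad\text{is nondecreasing in }s.\tag{2.4}$$

## 3 A general upper bound

**Theorem 3.1** *Assume (S), (M$_\alpha$) and (O), and let $|f|\le1$. Then*

$$E\sqrt{\Gamma_Nf}\le C\sqrt K\times\begin{cases}1&\text{if }\alpha>d+1,\\ \log(2N)&\text{if }\alpha=d+1,\\ N^{(d+1-\alpha)/2}&\text{if }\alpha<d+1.\end{cases}$$

*If $X$ is reversible with respect to $\nu$, then also*

$$E\sqrt{\Gamma_Nf}\le C\sqrt K\times\begin{cases}1&\text{if }\alpha>1+d/2,\\ N^{(1+d/2-\alpha)/2}(\log 2N)^{1+d/4}&\text{if }\alpha\le1+d/2.\end{cases}$$

*The constant $C$ depends only on $a,b,\mu,\alpha$.*

We need three lemmas. The first bounds $G_s$ by integrating an envelope of the likelihoods, a device familiar from universal coding [13].

**Lemma 3.2** *For $1\le s\le N$ and $\rho\ge1$ there is a $\mathcal Y$-measurable variable $V_{s,\rho}$ such that $G_s\le V_{s,\rho}$ on $B_\rho$ and $E(V_{s,\rho})\le CK\rho^d$.*

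**Proof.** Let $\phi_s(x;y_s,\dots,y_N)$ be the density of $(Y_s,\dots,Y_N)$ given $X_s=x$, and let $\phi_{N+1}=1$. For $x$ in a unit cube $\Lambda$, (2.1) gives

$$\phi_s(x;y_s,\dots,y_N)\le C\bar g_{s,\Lambda}(y_s)\int e^{-c\,\mathrm{dist}(x',\Lambda)^2}\phi_{s+1}(x';y_{s+1},\dots,y_N)dx'.$$

The right side has integral at most $CK$ in $(y_s,\dots,y_N)$. Let $\bar\phi$ be the sum of these bounds over the cubes which meet $B_\rho$.

The numerator of $G_s(x)$ is $\phi_s(x;Y_s,\dots,Y_N)$. Its denominator is the conditional density of $(Y_s,\dots,Y_N)$ given $(Y_1,\dots,Y_{s-1})$, evaluated at the data. Define $V_{s,\rho}$ by replacing the numerator with $\bar\phi(Y_s,\dots,Y_N)$. Then $E(V_{s,\rho})\le\int\bar\phi\le CK\rho^d$. $\square$

The next lemma concerns $X$ alone. For $t\ge1$ set $L(t)=C_0t$ in general, and $L(t)=C_0\sqrt{t\log 2t}$ in the reversible case, where $C_0$ is large. Fix $R\ge1$ with $\nu(B_R^c)\le1/64$, and let $\xi_k$ be the indicator of $\{|X_k|\vee|X_{k+1}|>R\}$.

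**Lemma 3.3** *a) We have $\mu Q\le C\nu$. Hence the law of $(X_t)_{t\ge1}$ is at most $C$ times the stationary law.*

*b) $P_\nu(\sum_{k=0}^{t-1}\xi_k>t/4)\le Ct^{-\alpha}$.*

*c) We have*
$$P_\nu\Big(\sup_{u\le t}|X_u-X_0|>L(t)\Big)\le Ct^{-\alpha-d-2},\qquad P_\nu\Big(\sup_{u\le t}|X_u|>R+2L(t)\Big)\le Ct^{-\alpha}.$$

**Proof.** a) By $\nu=\nu Q$ and (2.1), two unit balls whose centers are at distance at most 1 have comparable $\nu$-measures. Chaining such balls and using (2.1) again shows that the density of $\nu$ is at least $ce^{-C|x|}$. The density of $\mu Q$ is at most $Ce^{-c|x|^2}$.

b) Let $\alpha'=\alpha\wedge\frac12$, and fix an integer $i\ge\alpha/\alpha'$. We may assume $t\ge32i$. Cover $\{0,\dots,t-1\}$ by $32i$ consecutive blocks of length $u=\lceil t/(32i)\rceil$, and note that $t/4\ge4iu$. Call a block bad if the average of $\xi_k$ over it exceeds $1/16$. Since $E_\nu(\xi_0)\le1/32$, Chebyshev's inequality and (M$_\alpha$) show that a block is bad with probability at most $Cu^{-\alpha'}$.

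The other blocks contribute at most $2iu$ to the sum. So if the sum exceeds $t/4$, more than $2i$ blocks are bad, and $i$ of them are pairwise non-adjacent. For a given choice of these $i$ blocks, the probability is at most $(Cu^{-\alpha'})^i+i\,\mathrm{mix}(u)\le Ct^{-\alpha}$. The number of choices is bounded.

c) The martingale $M_u=X_u-X_0-\int_0^ua(X_r)dr$ has brackets at most $Cu$. Hence

$$P_\nu\Big(\sup_{u\le t}|M_u|>\rho\Big)\le Ce^{-c\rho^2/t}.$$

This gives the first estimate when $L(t)=C_0t$.

In the reversible case we use the decomposition of Lyons and Zheng [11]. Let $\hat M$ be the same functional of the reversed path $(X_{t-u})_{u\le t}$. It has the law of $M$, and

$$2(X_u-X_0)=M_u-(\hat M_t-\hat M_{t-u}).$$

The first estimate follows again. Finally,

$$\tfrac12\nu(|x|>R+L(t))\le \mathrm{mix}(t)+P_\nu(|X_0|>R+L(t),\ |X_t|\le R)\le Ct^{-\alpha},$$

which yields the second estimate. $\square$

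The last lemma shows that, on average, conditioning preserves the rate of forgetting. The use of two conditional copies of the state goes back to [10] and [7].

**Lemma 3.4** *If $|f|\le1$, then $E(D_s)\le C(N-s+1)^{-\alpha}$ for $1\le s\le N$.*

**Proof.** Let $t=N-s$. We may assume $t\ge1$. Let $\tilde X$ be a conditionally independent copy of $X$ given $\mathcal Y$. Unconditionally, it has the law of $X$. Since $D_s$ is the conditional covariance of $\Delta_s(X_s)$ and $f(X_N)$,

$$D_s=\tfrac12E\big((\Delta_s(X_s)-\Delta_s(\tilde X_s))(f(X_N)-f(\tilde X_N))\,|\,\mathcal Y\big).\tag{3.1}$$

For $s\le k\le N$, the points $X_k$ and $\tilde X_k$ are a.s. distinct. Order them lexicographically as $(U_k^-,U_k^+)$, and define the sign $\sigma_k$ by $X_k=U_k^{\sigma_k}$.

In the joint conditional density of the two paths, the factors coming from $\eta_s$ and the $g_k$ do not depend on the signs. The transition from $k$ to $k+1$ contributes

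$$A_k=q(U_k^+,U_{k+1}^+)q(U_k^-,U_{k+1}^-)\quad\text{or}\quad A'_k=q(U_k^+,U_{k+1}^-)q(U_k^-,U_{k+1}^+),$$

according as $\sigma_k\sigma_{k+1}$ is $1$ or $-1$. Given $\mathcal Y$ and all the $U^\pm_k$, the products $\sigma_k\sigma_{k+1}$ are therefore independent, with means $\theta_k=(A_k-A_k')/(A_k+A_k')$.

The integrand in (3.1) is $\sigma_s\sigma_N$ times a function of $\mathcal Y$ and the $U_k^\pm$ which is bounded by 4. Thus

$$E(D_s)\le2E\prod_{k=s}^{N-1}|\theta_k|.$$

By (2.1) there is $\theta<1$ such that $|\theta_k|\le\theta$ whenever the four points lie in $B_R$. If $\sum_{k=s}^{N-1}\xi_k\le t/4$ for both copies, this happens at least $t/2$ times. So

$$E(D_s)\le2\theta^{t/2}+4P\Big(\sum_{k=s}^{N-1}\xi_k>t/4\Big),$$

and Lemma 3.3 a), b) ends the proof. $\square$

**Proof of Theorem 3.1.** For $1\le s\le N$ let $k(s)=\lfloor\log_2(N-s+1)\rfloor$. For $j\ge0$ set

$$S_j=\{s:k(s)\le j\},\qquad\rho_j=R+2L(2^{j+1}),\qquad F_j=P\Big(\max_{s\in S_j}|X_s|>\rho_j\,\Big|\,\mathcal Y\Big).$$

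Put $D^{(j)}=D_{N+1-2^j}$ if $2^j\le N$, and $D^{(j)}=0$ otherwise.

Split (2.3) according to whether $|X_s|\le\rho_{k(s)}$, or $\rho_j<|X_s|\le\rho_{j+1}$ for some $j\ge k(s)$. By (2.4) and $|\Delta_s|\le2$,

$$\Gamma_Nf\le\sum_{j\ge0}\Big(\sum_{s\in S_j}V_{s,\rho_{j+1}}\Big)(D^{(j)}+4F_j).$$

Take square roots term by term, and use the Cauchy-Schwarz inequality and Lemma 3.2:

$$E\sqrt{\Gamma_Nf}\le C\sqrt K\sum_{j\ge0}\big(2^j\rho_{j+1}^d\,E(D^{(j)}+4F_j)\big)^{1/2}.\tag{3.2}$$

If $2^j\le N$, Lemmas 3.3 and 3.4 give $E(D^{(j)}+4F_j)\le C2^{-j\alpha}$.

If $2^j>N$, write $|X_s|\le|X_1|+|X_s-X_1|$. The Gaussian tail of $X_1$ and the first estimate in Lemma 3.3 c) give $E(F_j)\le C2^{-j(\alpha+d+2)}$. These terms of (3.2) have a bounded sum. Consequently

$$E\sqrt{\Gamma_Nf}\le C\sqrt K\sum_{2^j\le N}\big(2^{j(1-\alpha)}L(2^j)^d\big)^{1/2}.$$

The two choices of $L$ give the two claims. $\square$

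**Remark:** If the $g_k$ do not depend on $x$, then $\Gamma_Nf=\sum_s\mathrm{Var}(Q_{N-s}f(X_s))$. By Lemma 3.3 a) this is at most $C(1+\sum_{1\le t<N}\mathrm{mix}(t))$, which is bounded for $\alpha>1$.

## 4 Diffusions with many traps

From now on $d\ge2$, $b$ is the identity matrix, and $X_0=0$. We treat two cases together.

**Case NR** (non-reversible): $z=1$.

**Case R** (reversible): $z=2$.

In both cases $\kappa=1+d/z$. Fix $\alpha>0$ and a small $\varepsilon\in(0,1/4)$, and set

$$A=\alpha+\varepsilon,\qquad\nu_0(x)=(1+|x|^2)^{-(d+zA)/2},\qquad\tau_j=2^{(z-\varepsilon)j}.$$

The constants $c,C$ may depend on $\varepsilon$. In exponents, $O(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times a constant depending only on $d$ and $\alpha$.

**1)** Let $j\ge j_0$, with $j_0$ large. The *cells* of scale $j$ are the open cubes of the grid $j^2\mathbb Z^d$ which are contained in $\{2^j<|x|<2^{j+1}\}$. A cell $\Lambda$ with center $x_\Lambda$ contains a *trap* and an *obstacle*: these are the open balls with center $x_\Lambda$ and radii $3j$ and $6j$.

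Take smooth functions $\zeta,\chi:[0,\infty)\to[0,1]$ as follows. The function $\zeta$ equals 1 on $[2,4]$ and vanishes outside $[1,5]$. The function $\chi$ equals 1 on $[0,5]$ and vanishes outside $[0,6]$. In the sums below, $j$ is the scale of $\Lambda$. Set

$$U(x)=\sum_\Lambda\zeta(|x-x_\Lambda|/j)\log\tau_j,\qquad\nu(dx)=c_0\nu_0(x)e^{-U(x)}dx,$$

where $c_0$ makes $\nu$ a probability.

In Case R let $J=0$. In Case NR let $e$ be the first basis vector, and define the skew-symmetric matrix fields

$$\Omega_0(x)=\nu_0(x)(ex^*-xe^*),\qquad\Omega(x)=\Omega_0(x)+\sum_\Lambda\chi(|x-x_\Lambda|/j)\big(\Omega_0(x_\Lambda)-\Omega_0(x)\big).$$

Put $J^i=\sum_k\partial_k\Omega^{ik}$. Then $\mathrm{div}\,J=0$, and $J=0$ wherever $U\ne0$. In both cases the drift is

$$a=\tfrac12\nabla(\log\nu_0-U)+J/\nu_0.\tag{4.1}$$

We have $\log\tau_j\le Cj$, and each derivative of $\Omega_0$ of order at least 1 is $O(\nu_0)$. So $a$ and all its derivatives are bounded, and (S) holds. The density of $\nu$ solves the stationary forward equation, so $\nu$ is invariant. In Case R it is reversible.

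The construction is symmetric under the reflection $x_d\mapsto-x_d$. The density of $\nu$ is at least $c(1+|x|)^{-D}$, where $D=d+zA+z$. With (2.1), this gives the first of the two bounds

$$Q(x,\cdot)\le C(1+|x|)^D\nu,\qquad\nu(|x|>\ell)\le C\ell^{-zA}.\tag{4.2}$$

The second follows from the definition of $\nu$.

**Proposition 4.1** *In both cases (M$_\alpha$) holds.*

**Proof in Case R.** We use the Hardy-Poincaré inequality (see [2]). For $d\ge2$ and a weight $\nu_0=(1+|x|^2)^{-\gamma/2}$ with $\gamma>d$, it states that

$$\inf_{m\in\mathbb R}\int\frac{(h-m)^2}{1+|x|^2}\nu_0\,dx\le C\int|\nabla h|^2\nu_0\,dx.\tag{4.3}$$

We first transfer it to $\nu$. Let $h$ be smooth and bounded, with $\int|\nabla h|^2d\nu<\infty$. For a cell of scale $j$, let $O$ be its obstacle and $B$ the concentric ball of radius $5j$. The annulus $O\setminus B$ is connected, and $U=0$ on it. By the Sobolev extension theorem, Poincaré's inequality on the annulus and scaling, we can replace $h$ inside $B$ by an $H^1$ extension $\tilde h$ with

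$$\int_B|\nabla\tilde h|^2dx\le C\int_{O\setminus B}|\nabla h|^2dx.$$

Do this in all cells. Then $\int|\nabla\tilde h|^2\nu_0dx\le C\int|\nabla h|^2d\nu$. Since $h-\tilde h\in H^1_0(B)$, we also have

$$\int_B\frac{(h-\tilde h)^2}{1+|x|^2}\nu_0\,dx\le C4^{-j}j^2\tau_j\int_O|\nabla h|^2d\nu\le C\int_O|\nabla h|^2d\nu.$$

Applying (4.3) to $\tilde h$, we obtain (4.3) for $h$ with $\nu$ in place of $\nu_0dx$. In particular, for $|h|\le1$ and $\ell\ge1$,

$$\mathrm{Var}_\nu(h)\le C\ell^2\int|\nabla h|^2d\nu+C\ell^{-2A}.$$

This is a weak Poincaré inequality, and we argue as in [12]. The derivative of $\mathrm{Var}_\nu(Q_th)$ is $-\int|\nabla Q_th|^2d\nu$. So for every Borel $h$ with $|h|\le1$,

$$\mathrm{Var}_\nu(Q_th)\le e^{-ct/\ell^2}+C\ell^{-2A}.$$

By reversibility, $\mathrm{mix}(t)\le\sup_{|h|\le1}\mathrm{Var}_\nu(Q_{t/2}h)$. Take $\ell=\sqrt t/\log t$ and recall that $A>\alpha$. $\square$

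**Proof in Case NR.** a) We first show that little time is spent in the obstacles. Let $\Lambda$ be a cell of scale $j$ with obstacle $O$, and let $h_\Lambda$ be the Lebesgue mean of $h$ on $\Lambda$. The density of $\nu$ varies on $\Lambda$ by a factor at most $C\tau_j$. Poincaré's inequality on the cube therefore gives

$$\int_\Lambda(h-h_\Lambda)^2d\nu\le Cj^4\tau_j\int_\Lambda|\nabla h|^2d\nu.$$

Since $\nu(O)\le Cj^{-d}\nu(\Lambda)$, it follows that

$$\int_Oh^2d\nu\le C_1j^{-d}\int_\Lambda h^2d\nu+C_1j^4\tau_j\int_\Lambda|\nabla h|^2d\nu.$$

Let $\mathcal O_j$ be the union of the obstacles of scale $j$, and put

$$F=(1_{\mathcal O_j}-C_1j^{-d})/(2C_1j^4\tau_j).$$

Summing over the cells gives $\int Fh^2d\nu\le\frac12\int|\nabla h|^2d\nu$ for all $h$. The right side is the symmetrized Dirichlet form of $X$.

By Wu [16], such an inequality implies that the Feynman-Kac semigroup with potential $F$ is a contraction of $L^2(\nu)$, whether or not $X$ is reversible. So $E_\nu\exp\int_0^tF(X_s)ds\le1$. Markov's inequality and (4.2) yield

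$$P_x\Big(\int_0^t1_{\mathcal O_j}(X_s)ds>1+C_1j^{-d}t+2C_1j^6\tau_j\Big)\le C(1+|x|)^De^{-j^2}.\tag{4.4}$$

b) Write $r=|x|$ and $\gamma=x_1/r$. A direct computation from (4.1) shows that, outside the obstacles,

$$a(x)=v(x)+O(1/r),\qquad v(x)=(d+A)\gamma\,\frac xr-(1+A)e.$$

Let $\Phi_t$ be the flow of $v$. Fix $T\ge1$ and $0<\delta_0<1/(2T)$. We claim that the following holds when $r=|x|$ is large enough. If $t\le Tr$ and $|\Phi_s(x)|\ge r/T$ for all $s\le t$, then

$$P_x\Big(\sup_{s\le t}|X_s-\Phi_s(x)|\ge\delta_0r\Big)\le1/r.\tag{4.5}$$

Indeed, until the distance reaches $\delta_0r$, the radius $|X_s|$ stays within constant multiples of $r$. Only boundedly many scales are then involved, all with $2^j\asymp r$. By (4.4) and a Gaussian tail bound, outside an event of probability at most $1/r$, the time spent in their obstacles and $\sup_{s\le Tr}|W_s|$ are both $o(r)$.

The fields $a$ and $v$ are bounded, and $|v(x')-v(x'')|\le C|x'-x''|/|x''|$. Hence, up to that time,

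$$|X_s-\Phi_s(x)|\le o(r)+\frac{CT}r\int_0^s|X_u-\Phi_u(x)|du.$$

Gronwall's lemma gives (4.5).

c) Along the flow,

$$\dot r=(d-1)\gamma,\qquad\dot\gamma=-(1+A)(1-\gamma^2)/r.\tag{4.6}$$

Let $\mathcal K=\{\gamma\le-1/2\}$. For a starting point $x$ we define a time $t(x)$.

*If $x\in\mathcal K$,* follow the flow until the radius is $|x|/3$. This takes a time at most $2|x|$. After division by $|x|$, the possible endpoints form a compact subset of $\{\gamma<-1/2,\ r<1/2\}$.

*If $x\notin\mathcal K$,* follow the flow until $\gamma=-3/4$ or the radius is $3|x|$. By (4.6), it spends a time at most $4|x|$ in $\{\gamma\ge1/2\}$, and at most $9|x|$ in $\{-3/4\le\gamma\le1/2\}$. The radius decreases only when $-3/4\le\gamma<0$. There it is proportional to a fixed power of $1-\gamma^2$, so it stays above $c|x|$.

Apply (4.5) with suitable $T$ and $\delta_0$. There is $R_0\ge8$ such that, for $|x|\ge R_0$, the point $x'=X_{t(x)}$ has the following property with probability at least $1-1/|x|$:

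- if $x\in\mathcal K$, then $x'\in\mathcal K$ and $|x'|\le|x|/2$;
- if $x\notin\mathcal K$, then $x'\in\mathcal K$ or $|x'|\ge2|x|$.

Repeat these moves as long as the radius lies in $[R_0,\ell]$. While they succeed, their starting radii form first a sequence which at least doubles, and then a sequence which at least halves. The total probability of failure is thus at most $4/R_0\le1/2$, and the total time is at most $4T\ell$. So for all $\ell\ge R_0$ and $x\in B_\ell$,

$$P_x(X\text{ enters }B_{R_0}\text{ or leaves }B_\ell\text{ by time }4T\ell)\ge1/2.\tag{4.7}$$

d) By (4.2) there is $R_1$ such that $P_x(X_t\in B_{R_1})\ge1/2$ for all $x\in B_{R_0}$ and $t\ge1$. Run two independent copies from points of $B_\ell$ for a time $\lceil4T\ell\rceil+1$. By (4.7), with probability at least $1/16$, either one of them has left $B_\ell$ or both end in $B_{R_1}$. In the latter case, (2.1) allows us to couple them during the next unit of time with probability at least $c$.

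Repeat this, starting from two independent points with law $\nu$. The second copy is independent of the starting point of the first. So $\mathrm{mix}(t)$ is at most the probability that the copies differ at time $t$, and

$$\mathrm{mix}(t)\le Ce^{-ct/\ell}+2P_\nu\Big(\sup_{s\le t}|X_s|>\ell\Big).$$

For $t\ge\ell$, cut $[0,t]$ into intervals of length at most $c\ell$, with $c$ small. To leave $B_\ell$ during one of them, $X$ must start it outside $B_{\ell/2}$ or move by $\ell/2$. The last probability is therefore at most $C(t/\ell)(\ell^{-A}+e^{-c\ell})$. Taking $\ell=t/(\log t)^2$ gives $\mathrm{mix}(t)\le Ct^{-\alpha}$. $\square$

**2)** Next we look at the occupation of the traps. Denote the traps of scale $j$ in $\{x_d>0\}$ by $T_{j,i}$, $0\le i<M_j$. Let $\hat T_{j,i}$ be the union of $T_{j,i}$ and its reflection in $\{x_d=0\}$. Set

$$\omega_j=j^d2^{-j(d+zA)},\qquad u_j=\lfloor2^{(z-2\varepsilon)j}\rfloor,\qquad\lambda=z(1+2\varepsilon/\alpha).$$

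We have $M_j\asymp2^{jd}j^{-2d}$ and $\nu(T_{j,i})\asymp\omega_j$.

**Lemma 4.2** *a) For each trap $T$ of scale $j$, $P_\nu(X\text{ meets }\partial T\text{ during }[0,1])\le C\omega_j/\tau_j$.*

*b) Let $N\ge2^{\lambda j}$ be an integer, and let $E_i$ be the event that $X$ stays in $T_{j,i}$ throughout $[N-2u_j,N]$. There is $c_1>0$ such that the proportion of indices $i$ with $P(E_i)<c_1\omega_j$ tends to 0 as $j\to\infty$, uniformly in $N$.*

**Proof.** a) The drift is bounded. So after meeting $\partial T$, the process stays within distance 1 of it for a unit of time with probability at least $c$. The probability in question is thus at most $C\nu(\mathrm{dist}(x,\partial T)\le1)$. On this set, $e^{-U}=1/\tau_j$.

b) By a), $P_\nu(E_i)\ge\nu(T_{j,i})-Cu_j\omega_j/\tau_j\ge2c_1\omega_j$ for large $j$. By (4.2), the total variation distance between $Q_t(0,\cdot)$ and $\nu$ is at most $C\,\mathrm{mix}(t-1)$. The $E_i$ are disjoint and $u_j=o(N)$, so

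$$\sum_i|P(E_i)-P_\nu(E_i)|\le CN^{-\alpha}.$$

The proportion is therefore at most $CN^{-\alpha}/(M_j\omega_j)\le Cj^d2^{-z\varepsilon j}$. $\square$

We call $i$ *regular* if $P(E_i)\ge c_1\omega_j$.

## 5 A lower bound for the variance

**1)** The observations take values in $[0,1)$. Certain times are declared to be *scans*, each with a scale. At all other times $g_k=1$. At a scan of scale $j$, the density is

$$g^{(j)}(x,y)=\begin{cases}1-p_j+p_jM_j1_{\{\lfloor M_jy\rfloor=i\}}&\text{if }x\in\hat T_{j,i},\\ 1&\text{if }x\notin\bigcup_i\hat T_{j,i},\end{cases}\qquad p_j=u_j2^{-(\lambda+2\varepsilon)j}.\tag{5.1}$$

So if the state is in a pair of traps of scale $j$, the scan reports that pair with probability $p_j$. Otherwise it returns uniform noise. Note that $p_j=2^{-O(\varepsilon)j}$. A unit cube meets at most one trap, so (O) holds with $K=2$.

The *weight* of a schedule of scans is the sum of the $p_j$ over its scans. Let $P^0$ be the law under which the $Y_k$ are i.i.d. uniform. The density of $(Y_1,\dots,Y_N)$ with respect to $P^0$ is

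$$Z_N(y)=E\prod_{k\le N}g_k(X_k,y_k).$$

If the weight is at most $1/2$, any product of factors $g_k$ with distinct indices is at least $1/2$. In particular $Z_N\ge1/2$.

The *standard schedule* has scans of scale $j$ at the times

$$\lceil2^{\lambda j}\rceil+mu_j<\lceil2^{\lambda(j+1)}\rceil,\qquad m=0,1,\dots,$$

for all $j\ge j_1$. Its weight is at most $C\sum_{j\ge j_1}2^{-2\varepsilon j}$, and we choose $j_1\ge j_0$ so that this is at most $1/2$.

With this schedule there are a.s. only finitely many true reports. The law of the whole sequence $Y$ is therefore absolutely continuous with respect to $P^0$. By martingale convergence,

$$\sup_NZ_N(Y)<\infty\quad\text{a.s.}\tag{5.2}$$

**Theorem 5.1** *Let $d\ge2$, $\alpha>0$, $\delta>0$ and $f(x)=\mathrm{sign}(x_d)$. In Case NR or Case R, and for $\varepsilon$ small enough, the diffusion of Section 4 satisfies (S) and (M$_\alpha$), and the following hold.*

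*a) With the standard schedule, $P(\Gamma_Nf\ge N^{\kappa-\alpha-\delta})\to1$ as $N\to\infty$.*

*b) The same convergence holds if, for each $N$, we use a suitable time-independent sensor, which depends on $N$ and satisfies (O) with $K=2$.*

We begin with a lemma.

**Lemma 5.2** *Consider a schedule of weight at most $1/2$ and an integer $N\ge2^{\lambda j}$. Suppose that there is a scan of scale $j$ at a time $k\in(N-u_j,N]$. Then*

$$Z_N^2\,\Gamma_Nf\ge c\,2^{-\varepsilon j}p_j^2M_j^2\omega_ju_j\tag{5.3}$$

*outside an event whose $P^0$-probability tends to 0 as $j\to\infty$, uniformly in $N$ and in the schedule.*

**Proof.** Fix the data $y$, and put $i=\lfloor M_jy_k\rfloor$ and $T=T_{j,i}$. The law of $X$ and the sensors are symmetric under $x_d\mapsto-x_d$, so $\pi_Nf=0$.

For $x\in T$, write $H_{s,N}f(x)$ as an expectation over paths. Reflecting a path after its first visit to $\{x_d=0\}$ preserves its law and its likelihood, and changes the sign of $f$ at its endpoint. So the paths which meet this hyperplane contribute 0. On all other paths, $f=1$ at the endpoint. Thus $H_{s,N}f(x)$ is at least the contribution of the paths which stay in $T$.

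Restrict the numerator of (2.2) to $T$ and apply the Cauchy-Schwarz inequality. For $k-u_j<s\le k$ this gives

$$v_s\ge\frac{P(X\text{ stays in }T\text{ during }[s,N]\,|\,Y=y)^2}{\eta_s(T)}\ge\frac{P(E_i|Y=y)^2}{\eta_s(T)}.$$

On $E_i$, the factor $g_k$ is at least $p_jM_j$, and the product of the other factors is at least $1/2$. So if $i$ is regular,

$$P(E_i|Y=y)\ge\frac{c_1p_jM_j\omega_j}{2Z_N}.$$

Summing over $s$ and using Cauchy-Schwarz once more, we get

$$\Gamma_Nf\ge\Big(\frac{c_1p_jM_j\omega_j}{2Z_N}\Big)^2\frac{u_j^2}{\Sigma},\qquad\Sigma=\sum_{k-u_j<s\le k}\eta_s(T).\tag{5.4}$$

Under $P^0$ the index $i$ is uniform, so by Lemma 4.2 it is regular with probability tending to 1. It is also independent of the $\eta_s$ with $s\le k$. For any fixed Borel set $B$, the bound $Z_{s-1}\ge1/2$ gives

$$\eta_s(B)\le2E\Big(1_B(X_s)\prod_{l<s}g_l(X_l,y_l)\Big).$$

By (4.2), the $P^0$-mean of the right side is $2P(X_s\in B)\le C\nu(B)$. Hence $E^0(\Sigma)\le Cu_j\omega_j$, and $P^0(\Sigma>2^{\varepsilon j}u_j\omega_j)\to0$. Now (5.3) follows from (5.4). $\square$

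**Proof of Theorem 5.1.** Define $j$ by $\lceil2^{\lambda j}\rceil\le N<\lceil2^{\lambda(j+1)}\rceil$. For large $N$, the right side of (5.3) is at least

$$2^{j(z+d-z\alpha-O(\varepsilon))}\ge N^{\kappa-\alpha-O(\varepsilon)}.$$

a) The standard schedule has a scan of scale $j$ in $(N-u_j,N]$. By absolute continuity, the exceptional event of Lemma 5.2 also has $P$-probability tending to 0. With (5.2), this proves the claim for small $\varepsilon$.

b) Put $r_j=2^{\varepsilon j}/u_j$, which is less than 1 for large $N$. Use at all times the density

$$g(x,y)=(1-r_j)1_{[0,1)}(y)+r_j\,g^{(j)}(x,y-1)1_{[1,2)}(y).$$

The times at which $Y_k\ge1$ form a Bernoulli process independent of $X$. Given these times, the fractional parts of the $Y_k$ follow the previous model, with scans of scale $j$ at these times. The variance (2.2) is the same, since it is unchanged when $g_k(\cdot,Y_k)$ is multiplied by a constant.

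With probability tending to 1 there is a scan in $(N-u_j,N]$. The weight $w$ of the scans up to time $N$ has mean $Nr_jp_j\le C2^{-\varepsilon j}$. Given the scans we have $Z_N\ge1-w$. So the law of the fractional parts is within total variation distance $w$ of $P^0$, and $Z_N>2$ has conditional probability at most $2w$. Lemma 5.2 again gives the claim. $\square$

**2)** Theorems 3.1 and 5.1 together yield the thresholds.

**Corollary 5.3** *Let $d\ge2$. Consider the statement: for every model satisfying (S), (M$_\alpha$) and (O), and every bounded Borel $f$, the sequence $(\Gamma_Nf)_{N\ge1}$ is tight.*

*It is true for $\alpha>d+1$ and false for $\alpha<d+1$. Restricted to reversible state processes, it is true for $\alpha>1+d/2$ and false for $\alpha<1+d/2$.*

## 6 The error and the number of particles

The variance describes the limit $n\to\infty$ with $N$ fixed. We now show that the same examples slow down the procedure for a given number of particles. In this section, probabilities refer to both the data and the simulation.

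**Theorem 6.1** *Let $d\ge2$, $\alpha>0$, $\delta>0$ and $f(x)=\mathrm{sign}(x_1)$. Consider the diffusion of Section 4 in either case, with $\varepsilon$ small enough, and the standard schedule. For every large $n$ there is a time $N\le n^{1/(\alpha+\kappa)+\delta}$ such that*

$$P\big(|\Psi_N^nf-\pi_Nf|\ge n^{-\alpha/(\alpha+\kappa)-\delta}\big)\ge1/3.$$

**Proof.** Let $j\ge j_1$ be the smallest integer with $n\le2^{-\varepsilon j}u_j/\omega_j$, and write $u=u_j$. For large $n$ we have $u\le n$ and $n=2^{j(z(\alpha+\kappa)+O(\varepsilon))}$. Let $N=\lceil2^{\lambda j}\rceil+u$, which is the second scan of scale $j$. It satisfies the stated bound when $\varepsilon$ is small.

1) We show that most traps of scale $j$ contain no particle at time $N$. First let the data have law $P^0$. At a scan of scale $l$, the average weight of the particles is at least $1-p_l$. Also $\int g_k(x,y)dy=1$. By induction on $k$, the mean of $\Psi^n_k$ is at most $2Q_k(0,\cdot)$. So by (4.2), each particle has a law bounded by $C\nu$.

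At times $N-u+1,\dots,N-1$ all weights are equal, so parents are chosen uniformly. The genealogy between times $N-u+1$ and $N$ is therefore independent of the positions at time $N-u+1$ and of the Brownian motions which move the particles.

Let $I_m$ be the number of ancestors at time $N-m$ of the particles at time $N$. Then $I_0=n$, and for $m<u-1$

$$E^0(I_{m+1}|I_m)=n\big(1-(1-1/n)^{I_m}\big)\le I_m-\frac{I_m(I_m-1)}{3n}.$$

By Jensen's inequality, $e_m=E^0(I_m)-1$ satisfies $e_{m+1}\le e_m-e_m^2/(3n)$. Hence $e_m\le3n/(m+3)$, and $E^0(I_m)\le4n/(m+1)$ for $m<u$.

Realize each move of a particle as a diffusion path. Suppose that a trap $T$ is occupied at time $N$. Then either an ancestor at time $N-u+1$ lies in $T$, or a branch of the genealogy meets $\partial T$. Condition on the genealogy and use Lemma 4.2 a):

$$P^0(T\text{ is occupied})\le C\omega_jE^0(I_{u-1})+\frac{C\omega_j}{\tau_j}\sum_{m<u}E^0(I_m)\le Cn\omega_j\Big(\frac1u+\frac{\log u}{\tau_j}\Big)\le C2^{-\varepsilon j}.$$

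Call $i$ *free* if it is regular and $\hat T_{j,i}$ contains no particle at time $N$. The proportion of free indices tends to 1 in $P^0$-probability. The joint law of the data and the simulation under $P$ has a density with respect to that under $P^0$, and this density is a fixed integrable function of $Y$. So the convergence also holds in $P$-probability.

2) Condition on $Y_1,\dots,Y_{N-1}$ and on the particles at time $N$. The conditional density of $Y_N$ is at least $1-p_j$. Let $i=\lfloor M_jY_N\rfloor$. By (5.1), $\Psi_N^nf$ takes the same value for all free $i$.

The exact filter, on the other hand, is

$$\pi_N=(1-w_i)\eta'+w_i\,\eta_N(\cdot\,|\hat T_{j,i}),\qquad w_i\ge\frac{p_jM_j\eta_N(\hat T_{j,i})}{1+p_jM_j\eta_N(\hat T_{j,i})},$$

where the probability $\eta'$ does not depend on $i$. For regular $i$,

$$\eta_N(\hat T_{j,i})\ge\frac{P(E_i)}{2Z_{N-1}}\ge\frac{c_1\omega_j}{2Z_{N-1}}.$$

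Since $p_jM_j\omega_j\to0$ and $Z_{N-1}\ge1/2$, it follows that $w_i\ge w:=cp_jM_j\omega_j/Z_{N-1}$.

The function $f$ equals $1$ on half of the sets $\hat T_{j,i}$ and $-1$ on the other half. Put $m=\eta'f$. For free indices of the first kind, $\pi_Nf\ge m+w(1-m)$. For free indices of the second kind, $\pi_Nf\le m-w(1+m)$. These two bounds differ by $2w$. So $|\Psi_N^nf-\pi_Nf|\ge w$ for all the free indices of at least one kind.

By Step 1, this event has probability at least $1/2-o(1)$. Finally,

$$p_jM_j\omega_j\ge2^{-j(z\alpha+O(\varepsilon))}\ge n^{-\alpha/(\alpha+\kappa)-O(\varepsilon)},$$

and (5.2) ends the proof. $\square$

**Remarks:** 1) The standard schedule fits the homogeneous framework of Section 2 of [5], where the law of $Y_k$ may depend on $Y_{k-1}$. It suffices to replace $Y_k$ by $k+Y_k$, whose integer part serves as a clock.

2) By increasing $j_1$, the law of the entire observation sequence can be made arbitrarily close in total variation to that of i.i.d. uniform noise. Moreover $g_k\ge1/2$ on $[0,1)$. For $1<\alpha<\kappa$, these almost uninformative data turn a bounded variance into one which grows like a power of $N$.

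## References

[1] D.G. Aronson: Bounds for the fundamental solution of a parabolic equation. Bull. Amer. Math. Soc., **73**, 890-896 (1967).

[2] M. Bonforte, J. Dolbeault, G. Grillo, J.L. Vázquez: Sharp rates of decay of solutions to the nonlinear fast diffusion equation via functional inequalities. Proc. Natl. Acad. Sci. USA, **107**, 16459-16464 (2010).

[3] N. Chopin: Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. Ann. Statist., **32**, 2385-2411 (2004).

[4] P. Del Moral, A. Guionnet: On the stability of interacting processes with applications to filtering and genetic algorithms. Ann. Inst. H. Poincaré Probab. Statist., **37**, 155-194 (2001).

[5] P. Del Moral, J. Jacod: The Monte-Carlo method for filtering with discrete-time observations: Central Limit Theorems. In *Numerical Methods and Stochastics*, Fields Inst. Commun., **34** (2002).

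[6] P. Del Moral, J. Jacod: Interacting particle filtering with discrete-time observations: asymptotic behaviour in the Gaussian case. In *Stochastics in Finite and Infinite Dimensions*, Birkhäuser (2001).

[7] R. Douc, G. Fort, E. Moulines, P. Priouret: Forgetting the initial distribution for hidden Markov models. Stochastic Process. Appl., **119**, 1235-1256 (2009).

[8] R. Douc, E. Moulines, J. Olsson: Long-term stability of sequential Monte Carlo methods under verifiable conditions. Ann. Appl. Probab., **24**, 1767-1802 (2014).

[9] B. Favetto: On the asymptotic variance in the central limit theorem for particle filters. ESAIM Probab. Stat., **16**, 151-164 (2012).

[10] M.L. Kleptsyna, A.Yu. Veretennikov: On discrete time ergodic filters with wrong initial data. Probab. Theory Related Fields, **141**, 411-444 (2008).

[11] T.J. Lyons, W. Zheng: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, **157-158**, 249-271 (1988).

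[12] M. Röckner, F.-Y. Wang: Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal., **185**, 564-603 (2001).

[13] Yu.M. Shtarkov: Universal sequential coding of single messages. Problems Inform. Transmission, **23**, 175-186 (1987).

[14] R. van Handel: Uniform time average consistency of Monte Carlo particle filters. Stochastic Process. Appl., **119**, 3835-3861 (2009).

[15] N. Whiteley: Stability properties of some particle filters. Ann. Appl. Probab., **23**, 2500-2537 (2013).

[16] L. Wu: A deviation inequality for non-reversible Markov processes. Ann. Inst. H. Poincaré Probab. Statist., **36**, 435-445 (2000).

[17] A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. Preprint, arXiv:2612.36283 (2026).
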